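\documentclass[a4paper,oneside,10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{A short error analysis of deep backward multistep high-order regression methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of the error bound of Han, Ji and Xv for their deep
backward multistep high-order regression (MHDBR) method. The proof rests on
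two facts. Conditional sampling changes each population loss only by an
additive constant, so no Monte Carlo error has to be estimated. The errors in
the solution and in its gradient are both controlled by one monotone
sequence, the conditional variation of the solution error, so stability
follows from a telescoping sum. The resulting bound is stronger than the
original one: it has no Monte Carlo term and needs no uniform moment bound on
the networks. We also recover the convergence of order $J$ for GroupSort
networks, now with any number of conditional samples. Like the original
results, ours concern exact population minimizers.

\section{Introduction}

This paper is about the error of a neural network method for the semilinear
parabolic partial differential equation (PDE)
\begin{equation}\label{PDE}
\begin{cases}
\partial_tu+\mu\cdot D_xu+\frac12\operatorname{Tr}(\sigma\sigma^\top D_x^2u)
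 +f(\cdot,\cdot,u,D_xu\,\sigma)=0&\text{on }[0,T)\times\R^d,\\
u(T,\cdot)=g&\text{on }\R^d.
\end{cases}
\end{equation}
Here $u$, $f$ and $g$ take values in $\R^n$, $\mu$ in $\R^d$, and $\sigma$ in
$\R^{d\times d}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and
$\|\xi\|=(\E|\xi|^2)^{1/2}$.

In high dimension one can pass from \eqref{PDE} to a backward stochastic
differential equation (BSDE) and fit networks to its solution. The deep BSDE
method \cite{HJE} does this by one global optimization. The schemes of
\cite{HPW,GPW,HJL} work backward in time along an Euler discretization. Han,
Ji and Xv \cite{HJX} replaced the Euler step by a $J$-step formula, and named
the result the MHDBR method. Their main theorem \cite[Theorem~3.4]{HJX} bounds
its mean square error on a grid of step $h=T/N$ by
\begin{equation}\label{old-bound}
 Ch^{2\min\{J,\gamma_1\}}
 +C\sum_{i=0}^{N-J}\Big(\frac{\varepsilon_i^y}{h}+h\varepsilon_i^z+\frac1{hK}\Big).
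\end{equation}
In this bound $\gamma_1$ is the strong order of the forward scheme,
$\varepsilon_i^y$ and $\varepsilon_i^z$ are network approximation errors, and
$K$ is the smallest number of conditional samples used at any step.

Their proof has two long parts. One is a stability lemma. It is obtained from
a martingale decomposition, Young's inequality with a tuned parameter, three
absorption arguments and Gronwall's lemma, and it is applied twice, once on
each side of an intermediate time-discrete solution. The other part compares
sampled regression targets with exact ones. This takes variance estimates, a
uniform $(2+\delta)$-moment hypothesis, an a priori bound on the gradient
networks, and a second family of approximation errors.

We remove the second part and shorten the first.
\begin{itemize}
\item The sampling noise is orthogonal to every function of the current
state, and the implicit term of the loss is such a function. The noise
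therefore has no effect on the minimizers. What is left of each loss is
exactly the residual of the network in the multistep formula. So the networks
can be compared directly with the exact solution.
\item Let $e_i^y$ be the error in the solution at time $t_i$, and let $\E_i$
be the conditional expectation at that time. The tail sums
$\sum_{i\ge k}\|e_i^y-\E_ie_{i+1}^y\|$ bound $e^y$ by the triangle inequality.
They also bound the conditional variances of $e^y$ over any fixed number of
steps, by the telescoping estimate \eqref{key}. Stability then comes down to
one inequality for one monotone sequence.
\end{itemize}
The outcome is Theorem~\ref{main}, which implies \eqref{old-bound} without the
term $1/(hK)$. Theorem~\ref{GS} deduces the convergence result
\cite[Theorem~3.5]{HJX}. No result of \cite{HJX}, and no stability estimate
for BSDEs, is assumed.

Several ingredients are known. For a single regression, Alfonsi, Lapeyre and
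Lelong \cite[Lemma~2.2]{ALL} record that inner sampling shifts the population
loss by a constant, and an orthogonal splitting of the loss is already used in
\cite{HPW}. Residuals of trained networks drive the one-step analysis of
\cite{WW}. Bounding the gradient error by a conditional variance is standard
since \cite{BT,Z}. Apart from \cite{HJX}, the closest stability result is that
of Chassagneux \cite[Proposition~2.1]{C}, who also views the exact solution as
a perturbed multistep scheme and sums conditional variances. His condition
(\textbf{H}$c$) on the weights excludes the present scheme when $J\ge2$. Our
tail sums are an $L^2$ version of the conditional variation of a
quasimartingale \cite{F}, and working on successive short time intervals is a
familiar device for BSDEs. The consistency estimate in Step~2 of the main
proof and the Lipschitz recursion in Appendix~\ref{app-proof} follow
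\cite{HJX}.

Section~2 fixes the notation. Subsection~3.1 recalls the method,
Subsection~3.2 contains the error analysis, and Section~4 concludes. The
appendices treat GroupSort networks and play no role in Theorem~\ref{main}.

\section{Preliminaries}

\subsection{Neural network classes}

At time $t_i$ the method selects functions from a class $\cN_i^y$ of maps
$\R^d\to\R^n$ and a class $\cN_i^z$ of maps $\R^d\to\R^{n\times d}$. In
\cite{HJX} these are feedforward networks whose time input is frozen at $t_i$.
For Theorem~\ref{main} they may be any classes of Borel maps.

\subsection{Probabilistic representation and time discretization}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration
$(\mathcal F_t)$. Let $dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t$, with
deterministic $X_0=x_0$. For a classical solution $u$ of \eqref{PDE}, the pair
\[
 Y_t=u(t,X_t),\qquad Z_t=(D_xu\,\sigma)(t,X_t)
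\]
solves the BSDE $-dY_t=f(t,X_t,Y_t,Z_t)\,dt-Z_t\,dW_t$, $Y_T=g(X_T)$; see
\cite{PP}. We use the operators
\[
 \cL^0=\partial_t+\mu\cdot D_x+\tfrac12\operatorname{Tr}(\sigma\sigma^\top D_x^2),
 \qquad
 \cL^\ell=\sum_{k=1}^d\sigma^{k\ell}\partial_{x_k}\quad(1\le\ell\le d).
\]
Thus $\cL^0u=-f(\cdot,\cdot,u,D_xu\,\sigma)$, and the columns of
$D_xu\,\sigma$ are $\cL^1u,\dots,\cL^du$.

Put $h=T/N$, $t_i=ih$, $\E_i=\E[\,\cdot\mid\mathcal F_{t_i}]$ and
$\Delta W_{i,i+j}=W_{t_{i+j}}-W_{t_i}$. The process $X$ is approximated by the
Markov chain
\begin{equation}\label{chain}
 X_0^\pi=x_0,\qquad
 X_{i+1}^\pi=X_i^\pi+\Psi(t_i,X_i^\pi,h,\Delta W_{i,i+1},\xi_{i,i+1}).
\end{equation}
The driving pair $(\Delta W_{i,i+1},\xi_{i,i+1})$ is
$\mathcal F_{t_{i+1}}$-measurable and independent of $\mathcal F_{t_i}$.
Typically $\xi_{i,i+1}$ consists of iterated It\^o integrals.

Fix $J\ge1$. The weights of the multistep formula are defined by
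\begin{equation}\label{order}
 \sum_{j=0}^J\alpha_jj^q=\frac1{q+1},\qquad
 \sum_{j=0}^Jh\beta_jj^q=\mathbf 1_{\{q=1\}},\qquad 0\le q\le J,
\end{equation}
with $0^0=1$. The $\alpha_j$ are the Adams--Moulton weights, and the $\beta_j$
are the difference weights used in \cite{ZFZ}. The numbers $\alpha_j$ and
$h\beta_j$ do not depend on $h$.

\section{MHDBR methods}

\subsection{Regression of the conditional expectations}

The method produces $\cY_i=\varphi_i(X_i^\pi)$ and $\cZ_i=\psi_i(X_i^\pi)$,
where $\varphi_i$ and $\psi_i$ are deterministic functions. For $N-J<i\le N$
these functions are prescribed. For $i=N-J,\dots,0$, abbreviate
$f_k(y,z)=f(t_k,X_k^\pi,y,z)$ and set
\[
 S_i^y=\cY_{i+1}+h\sum_{j=1}^J\alpha_jf_{i+j}(\cY_{i+j},\cZ_{i+j}),
 \qquad
 S_i^z=\sum_{j=1}^J\beta_j\cY_{i+j}\Delta W_{i,i+j}^\top .
\]
From the state $X_i^\pi$, run $K_i\ge1$ branches of \eqref{chain} for $J$
steps, each with fresh independent copies of the driving variables. Let
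$\bar S_i^y$ and $\bar S_i^z$ be the averages of the two expressions above
over these branches. First $\psi_i\in\cN_i^z$, and then
$\varphi_i\in\cN_i^y$, is chosen to minimize the corresponding population loss
\begin{equation}\label{loss}
\begin{aligned}
 F_{z,i}(\psi)&=\big\|\bar S_i^z-\psi(X_i^\pi)\big\|^2,\\
 F_{y,i}(\varphi)&=\big\|\bar S_i^y+\alpha_0hf_i(\varphi(X_i^\pi),\cZ_i)
                     -\varphi(X_i^\pi)\big\|^2 .
\end{aligned}
\end{equation}
These are the population losses of \cite{HJX}. There they are written in terms
of $\widetilde\cV_i=\bar S_i^z$ and the solution of
$\widetilde\cU_i=\bar S_i^y+\alpha_0hf_i(\widetilde\cU_i,\widetilde\cV_i)$,
and substituting these two equations gives \eqref{loss}.

\subsection{Error analysis}

Throughout, $C$ is a constant that depends only on $d,n,J,T$ and the bounds in
the hypotheses. In particular it does not depend on $N$ or on the $K_i$.

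\medskip\noindent\textbf{Assumption 1.}
The coefficients $\mu,\sigma$ are Lipschitz in $x$ and of linear growth,
uniformly in $t$. The generator $f$ is continuous, and
\[
 |f(t,x,y,z)-f(t,x',y',z')|\le L(|x-x'|+|y-y'|+|z-z'|).
\]

\noindent\textbf{Assumption 2.}
For $0\le p\le J+1$ and $\ell_1,\dots,\ell_p\in\{0,\dots,d\}$, the function
$\cL^{\ell_1}\cdots\cL^{\ell_p}u$ exists and is bounded and continuous. As in
\cite{HJX}, existence is meant classically, so that It\^o's formula applies to
these functions when $p\le J$.

\medskip\noindent\textbf{Assumption 3.}
We have $\max_i\|X_{t_i}-X_i^\pi\|\le Ch^{\gamma_1}$ for some $\gamma_1>0$,
and $\max_i\E|X_i^\pi|^p\le C_p$ for $p\ge1$.

\medskip\noindent\textbf{Assumption 4.}
The minimizers of \eqref{loss} exist, the variables $\cY_i$, $\cZ_i$ and
$S_i^z$ are square integrable, and
\begin{equation}\label{start}
 \|Y_{t_i}-\cY_i\|^2+h\|Z_{t_i}-\cZ_i\|^2\le Ch^{2J},\qquad N-J<i\le N.
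\end{equation}

\begin{remark}\label{compare}
The hypotheses of \cite[Theorem~3.4]{HJX} imply ours. Assumptions 1--3 are
contained in the assumptions with the same numbers there, and \eqref{start}
follows from the starting condition there by the triangle inequality. The
hypothesis $\cY_i\in L^{2+\delta}$ of that theorem gives $S_i^z\in L^2$ by
H\"older's inequality. Finally $0\in\cN_i^z$ there, so
$\|\bar S_i^z-\cZ_i\|\le\|\bar S_i^z\|<\infty$ and $\cZ_i\in L^2$. We use only
the finiteness of these norms.
\end{remark}

Let $h\le1$ and $|\alpha_0|hL\le\frac12$. For $i\le N-J$, the exact regression
targets are
\begin{equation}\label{targets}
 \cV_i=\E_iS_i^z,\qquad \cU_i=\E_iS_i^y+\alpha_0hf_i(\cU_i,\cV_i).
\end{equation}
Since $f$ has linear growth, $S_i^y\in L^2$, and the second equation has a
unique solution in $L^2$ by contraction. The approximation errors of
\cite{HJX} are
\[
 \varepsilon_i^y=\inf_{\varphi\in\cN_i^y}\|\cU_i-\varphi(X_i^\pi)\|^2,
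 \qquad
 \varepsilon_i^z=\inf_{\psi\in\cN_i^z}\|\cV_i-\psi(X_i^\pi)\|^2 .
\]
Networks that are not square integrable at $X_i^\pi$ do not affect these
infima, and we discard them.

We first prove the stability estimate.

\begin{lemma}\label{stability}
For $0\le i\le N$, let $e_i^y,e_i^z$ be square integrable and
$\mathcal F_{t_i}$-measurable, and let $a_i,c_i\ge0$. For $i>N$, set all four
equal to zero and let $\E_i=\E_N$. Write $w_i=\|e_i^y\|+\|e_i^z\|$. Suppose
that, for some $\Lambda>0$ and all $0\le i\le N$,
\begin{align}
 \|e_i^y-\E_ie_{i+1}^y\|&\le\Lambda h\sum_{j=0}^Jw_{i+j}+a_i,\label{hyp-y}\\
 h\|e_i^z\|^2&\le\Lambda\sum_{j=1}^J\|e_{i+j}^y-\E_ie_{i+j}^y\|^2+c_i.
 \label{hyp-z}
\end{align}
Then there are $\tau,C>0$, depending only on $\Lambda,J,T$, such that for
$h\le\tau$
\[
 \max_i\|e_i^y\|^2+h\sum_i\|e_i^z\|^2\le CD^2,
 \qquad\text{where } D=\sum_ia_i+\Big(\sum_ic_i\Big)^{1/2}.
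\]
\end{lemma}

\begin{proof}
Consider the nonincreasing sequence
\[
 B_k=D+\sum_{i\ge k}\|e_i^y-\E_ie_{i+1}^y\|,
\]
which equals $D$ for $k>N$. Since
$e_i^y-\E_ie_l^y=\sum_{r=i}^{l-1}\E_i[e_r^y-\E_re_{r+1}^y]$, we have
\begin{equation}\label{tower}
 \|e_i^y-\E_ie_l^y\|\le B_i-B_l,\qquad i\le l.
\end{equation}
Taking $l>N$ shows that $\|e_i^y\|\le B_i$. Hence $G_i:=B_i-\|e_i^y\|$ lies in
$[0,B_i]$.

Fix $k\le N$ and $1\le j\le J$. For $i\ge k$,
\begin{equation}\label{key}
\begin{aligned}
 \|e_{i+j}^y-\E_ie_{i+j}^y\|^2
 &=\|e_{i+j}^y\|^2-\|\E_ie_{i+j}^y\|^2\\
 &\le2B_k\big(\|e_{i+j}^y\|-\|\E_ie_{i+j}^y\|\big)
 \le2B_k(G_i-G_{i+j}),
\end{aligned}
\end{equation}
because $\|\E_ie_{i+j}^y\|\ge\|e_i^y\|-(B_i-B_{i+j})$ by \eqref{tower}. The
sum of the right side over $k\le i\le N$ telescopes and is at most $2jB_k^2$.
We insert this into \eqref{hyp-z} and use $D\le B_k$ and $\|e_i^y\|\le B_k$.
This gives a constant $C_0=C_0(\Lambda,J,T)$ with
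\begin{equation}\label{energy}
 h\sum_{i\ge k}w_i^2\le C_0^2B_k^2 .
\end{equation}

It remains to show that $B_0\le CD$. Sum \eqref{hyp-y} over $k\le i<k+m$. By
the Cauchy--Schwarz inequality and \eqref{energy},
\[
 B_k-B_{k+m}\le\Lambda(J+1)C_0\sqrt{mh}\,B_k+D .
\]
Take $\tau=(2\Lambda(J+1)C_0)^{-2}$ and $m=\lfloor\tau/h\rfloor$, so that
$\tau/2\le mh\le\tau$. Then $B_k\le2(B_{k+m}+D)\le4B_{k+m}$. At most
$\lceil4T/\tau\rceil$ steps of length $m$ lead from $0$ to an index beyond
$N$. Therefore $B_0\le4^{\lceil4T/\tau\rceil}D$.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions 1--4 hold. For all sufficiently small $h$ and arbitrary
$K_i\ge1$,
\begin{equation}\label{new-bound}
\begin{aligned}
 &\max_{0\le i\le N-J}\E|Y_{t_i}-\cY_i|^2+h\sum_{i=0}^{N-J}\E|Z_{t_i}-\cZ_i|^2\\
 &\qquad\le Ch^{2\min\{J,\gamma_1\}}
 +C\Big(\sum_{i=0}^{N-J}\sqrt{\varepsilon_i^y}\Big)^2
 +Ch\sum_{i=0}^{N-J}\varepsilon_i^z .
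\end{aligned}
\end{equation}
In particular the error is bounded by \eqref{old-bound}, even with the term
$1/(hK)$ deleted.
\end{theorem}

\begin{proof}
We bound the residuals that the networks and the exact solution leave in the
multistep formula, and then subtract. In Steps 1 and 2, fix $i\le N-J$.

\smallskip\noindent
Step 1. \underline{Residuals of the networks.}
Define
\[
 \rho_i^y=\E_iS_i^y+\alpha_0hf_i(\cY_i,\cZ_i)-\cY_i,
 \qquad \rho_i^z=\E_iS_i^z-\cZ_i .
\]
Let $S$ be $S_i^y$ or $S_i^z$, and let $\bar S$ be its branch average. The
construction of the branches and the Markov property give
$\E[\bar S\mid X_i^\pi]=\E_iS$. Hence, for every square integrable function
$\zeta$ of $X_i^\pi$,
\[
 \|\bar S-\zeta\|^2=\|\bar S-\E_iS\|^2+\|\E_iS-\zeta\|^2 .
\]
Both losses in \eqref{loss} have this form, with $\zeta=\psi(X_i^\pi)$ and
$\zeta=\varphi(X_i^\pi)-\alpha_0hf_i(\varphi(X_i^\pi),\cZ_i)$ respectively.
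The first term on the right does not depend on $\zeta$. So $\psi_i$ and
$\varphi_i$ remain minimizers when $\bar S$ is replaced by $\E_iS$. By
\eqref{targets} and the Lipschitz property of $f$,
\begin{equation}\label{rho}
\begin{aligned}
 \|\rho_i^z\|&=\|\cV_i-\cZ_i\|=\sqrt{\varepsilon_i^z},\\
 \|\rho_i^y\|&=\inf_{\varphi\in\cN_i^y}
 \big\|\cU_i-\varphi(X_i^\pi)
   +\alpha_0h\big(f_i(\varphi(X_i^\pi),\cZ_i)-f_i(\cU_i,\cV_i)\big)\big\|
 \le\tfrac32\sqrt{\varepsilon_i^y}+Ch\sqrt{\varepsilon_i^z}.
\end{aligned}
\end{equation}

\smallskip\noindent
Step 2. \underline{Residuals of the exact solution.}
For a bounded continuous function $\nu$ and $0\le s\le Jh$, put
\[
 P_\nu(s)=\E_i\big[\nu(t_i+s,X_{t_i+s})\big],\qquad
 Q_\nu(s)=\E_i\big[\nu(t_i+s,X_{t_i+s})(W_{t_i+s}-W_{t_i})^\top\big].
\]
These are continuous curves in $L^2$, of norm at most $C\sup|\nu|$. If $\nu$
is one of the functions in Assumption 2 with $p\le J$, It\^o's formula gives
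\[
 P_\nu'=P_{\cL^0\nu},\qquad
 Q_\nu'=Q_{\cL^0\nu}+(P_{\cL^1\nu},\dots,P_{\cL^d\nu});
\]
the stochastic integrals drop out because their integrands are square
integrable. By iteration, $P=P_u$ and $Q=Q_u$ have $J+1$ continuous
derivatives, all bounded in $L^2$ by $C$. Moreover $Q'(0)=Z_{t_i}$, and
$P'(s)=-\E_if(t,X_t,Y_t,Z_t)$ at $t=t_i+s$. Therefore
\begin{align*}
 R_i^y&:=Y_{t_i}-\E_i\Big[Y_{t_{i+1}}
   +h\sum_{j=0}^J\alpha_jf(t_{i+j},X_{t_{i+j}},Y_{t_{i+j}},Z_{t_{i+j}})\Big]
   =P(0)-P(h)+h\sum_{j=0}^J\alpha_jP'(jh),\\
 R_i^z&:=Z_{t_i}-\sum_{j=1}^J\beta_j\E_i\big[Y_{t_{i+j}}\Delta W_{i,i+j}^\top\big]
   =Q'(0)-\sum_{j=0}^J\beta_jQ(jh).
\end{align*}
By \eqref{order}, the two right sides vanish on polynomials of degree at most
$J$. We may thus replace $P$ and $Q$ by their Taylor remainders at $0$ after
degree $J$. These remainders are $O(h^{J+1})$, with derivatives $O(h^J)$.
Since $|\beta_j|\le C/h$,
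\begin{equation}\label{R}
 \|R_i^y\|\le Ch^{J+1},\qquad\|R_i^z\|\le Ch^J .
\end{equation}

\smallskip\noindent
Step 3. \underline{The total error.}
Let $e_i^y=Y_{t_i}-\cY_i$, $e_i^z=Z_{t_i}-\cZ_i$ and
$e_i^f=f(t_i,X_{t_i},Y_{t_i},Z_{t_i})-f_i(\cY_i,\cZ_i)$. For $i\le N-J$, the
definitions of the residuals and $\E_i\Delta W_{i,i+j}=0$ give
\begin{align*}
 e_i^y-\E_ie_{i+1}^y&=h\sum_{j=0}^J\alpha_j\E_ie_{i+j}^f+R_i^y+\rho_i^y,\\
 e_i^z&=\sum_{j=1}^J\beta_j
   \E_i\big[(e_{i+j}^y-\E_ie_{i+j}^y)\Delta W_{i,i+j}^\top\big]+R_i^z+\rho_i^z .
\end{align*}
Assumptions 1 and 3 give $\|e_i^f\|\le L(\|e_i^y\|+\|e_i^z\|)+Ch^{\gamma_1}$.
The conditional Cauchy--Schwarz inequality gives
$\|\E_i[\xi\,\Delta W_{i,i+j}^\top]\|^2\le djh\|\xi\|^2$ for $\xi\in L^2$. In
view of \eqref{rho} and \eqref{R}, the hypotheses \eqref{hyp-y} and
\eqref{hyp-z} therefore hold for $i\le N-J$, with $\Lambda=C$ and
\[
 a_i=C\Big(h^{1+\min\{J,\gamma_1\}}+\sqrt{\varepsilon_i^y}
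           +h\sqrt{\varepsilon_i^z}\Big),
 \qquad c_i=Ch\,(h^{2J}+\varepsilon_i^z).
\]
At the remaining $J$ indices they hold with $a_i=Ch^J$ and $c_i=Ch^{2J}$,
because \eqref{start} bounds their left sides. Lemma~\ref{stability} now gives
\eqref{new-bound}, since
$(h\sum_i\sqrt{\varepsilon_i^z})^2\le Th\sum_i\varepsilon_i^z$. The last
assertion follows from
$(\sum_i\sqrt{\varepsilon_i^y})^2\le(T/h)\sum_i\varepsilon_i^y$.
\end{proof}

We turn to the rate for the GroupSort classes $\mathcal G_{\cK,d'}$ defined in
Appendix~\ref{app-GS}. Let $X^{i,x}$ be the chain \eqref{chain} started from
$x$ at time $t_i$. Here we need the remaining part of
\cite[Assumption~3]{HJX}: these chains are square integrable, and
\begin{equation}\label{flow}
 \|X_{i+j}^{i,x}-X_{i+j}^{i,x'}\|\le s_h|x-x'|
 \quad(1\le j\le J),\qquad s_h=(1+Ch)^{1/2}.
\end{equation}

\begin{theorem}\label{GS}
Let Assumptions 1--3 and \eqref{flow} hold, with $\gamma_1\ge J$. Suppose that
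$f$ does not depend on $z$, and that the starting functions $\varphi_i$,
$i>N-J$, are Lipschitz uniformly in $N$. Then there are positive numbers
$\cK_{y,i}\le C$ and $\cK_{z,i}\le C/\sqrt h$ with the following property.

Fix $\delta>0$ and an even integer $\kappa\asymp N^{J+1+(2J+2)/\delta}$. Let
$\cN_i^y=\mathcal G_{\cK_{y,i},n}$ and $\cN_i^z=\mathcal G_{\cK_{z,i},nd}$,
with the architecture of Lemma~\ref{approx}. Thus each scalar component has
grouping size $\kappa$, depth $\max\{2d,3\}$ and at most $2\kappa^{2d-1}$
hidden neurons. If Assumption 4 holds for these classes, then for all
sufficiently small $h$ and arbitrary $K_i\ge1$,
\[
 \max_{0\le i\le N-J}\E|Y_{t_i}-\cY_i|^2
 +h\sum_{i=0}^{N-J}\E|Z_{t_i}-\cZ_i|^2\le Ch^{2J}.
\]
\end{theorem}

The proof is in Appendix~\ref{app-proof}.

\begin{remark}
In \cite[Theorem~3.5]{HJX} the same rate is obtained with
$\min_iK_i\asymp N^{2J+2}$. The grouping size there has the same order as
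$\kappa$. The networks have depth $O(d^2)$ and $O(\kappa^{d^2-1})$ neurons if
$d>1$, and depth $3$ and $O(\kappa)$ neurons if $d=1$. Our networks meet these
bounds, since $2d-1\le d^2-1$ for $d\ge2$. The proof uses the architecture
only through \eqref{cube}, so it also covers the one chosen in \cite{HJX}.
\end{remark}

\section{Conclusion}

The error bound for the MHDBR method follows from an orthogonal splitting of
the losses, Taylor's formula and Lemma~\ref{stability}. The proof shows that
the number of conditional branches has no influence on exact population
minimizers. The branches do affect the variance of an empirical loss built
from finitely many paths; see \cite{ALL} for a single regression. That error
and the optimization error lie outside both \cite{HJX} and this paper.

\begin{appendices}

\section{GroupSort neural networks}\label{app-GS}

A scalar GroupSort network \cite{ALG} alternates affine maps with the
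activation that sorts each consecutive group of $\kappa$ entries in
nonincreasing order. Its depth is the number of affine maps. The rows of the
first weight matrix have Euclidean norm at most $1$, the rows of the later
ones have $\ell^1$ norm at most $1$, and the biases are free. Sorting is
nonexpansive in the maximum norm, so such a network is $1$-Lipschitz.

For a fixed architecture, $\mathcal G_{\cK,d'}$ is the class of maps
$\R^d\to\R^{d'}$ each of whose components is $\cK$ times such a network. In
\cite{GPW,HJX} the biases are bounded, but each network $\Phi$ may be replaced
by $\lambda\Phi((\cdot+b)/\lambda)$ with $\lambda>0$ and $b\in\R^d$. This
yields the same class, because sorting is positively homogeneous.

The next lemma takes the place of the approximation theorem of \cite{TSB} that
is used in \cite{GPW,HJX}. Its proof discretizes McShane's formula \cite{M}
and, as in \cite{TSB}, computes maxima and minima by repeated sorting.

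\begin{lemma}\label{approx}
For each even $\kappa\ge2$ there is an architecture with grouping size
$\kappa$, depth $\max\{2d,3\}$ and at most $2\kappa^{2d-1}$ hidden neurons
that has the following property. For every $1$-Lipschitz $F:\R^d\to\R$ and
every $R>0$, some $\Phi\in\mathcal G_{1,1}$ satisfies
\begin{equation}\label{cube}
 \sup_{[-R,R]^d}|F-\Phi|\le C_dR/\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that every point of the cube lies within distance $r$ of one of
finitely many points $x_k$. Then $M(x)=\min_k\{F(x_k)+|x-x_k|\}$ satisfies
$F\le M\le F+2r$ on the cube. So it suffices to approximate $M$, with
$r\le C_dR/\kappa$.

Let $d\ge2$, and let the $x_k$ be the centres of $\kappa^d$ equal subcubes.
Choose $\kappa^{d-1}$ unit vectors $v_l$ that form a $(C_d/\kappa)$-net of the
unit sphere. Then $0\le|w|-\max_lv_l\cdot w\le C_d|w|/\kappa$ for all $w$.
Hence, on the cube,
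\[
 \Phi(x)=\min_k\max_l\{F(x_k)+v_l\cdot(x-x_k)\}
\]
differs from $M$ by at most $2\sqrt d\,C_dR/\kappa$. The first affine map of
the network lists the $\kappa^{2d-1}$ expressions in braces. Each later affine
map selects one entry from every sorted group: the largest for $d-1$ layers,
and then the smallest for $d$ layers. This computes $\Phi$ with hidden widths
$\kappa^{2d-1},\dots,\kappa^2,\kappa$.

Let $d=1$, and let the $x_k$ be the centres of $\kappa/2$ equal subintervals.
The $\kappa$ numbers $F(x_k)\pm(x-x_k)$ are the numbers $F(x_k)\pm|x-x_k|$ in
another order, and
\[
 F(x_k)-|x-x_k|\le F(x)\le F(x_k)+|x-x_k| .
\]
So the $(\kappa/2)$-th largest of them is $M(x)$, and one sorted group
computes $M$. A second hidden layer with identity weights makes the depth $3$.
\end{proof}

\section{Proof of Theorem \ref{GS}}\label{app-proof}

\noindent Step 1. Lipschitz bounds for the targets.
This step is the argument of \cite[Appendix~C]{HJX}; see also \cite{GPW}. We
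measure outputs in the maximum norm, so that the members of
$\mathcal G_{\cK,d'}$ are $\cK$-Lipschitz and $f$ has Lipschitz constant
$L'=\sqrt n\,L$. Let $|\alpha_0|hL'\le\frac12$. For $i>N-J$, let $\cK_{y,i}$
be a common positive Lipschitz bound of the starting functions. For
$i\le N-J$, define
\begin{equation}\label{caps}
\begin{aligned}
 (1-|\alpha_0|hL')\,\cK_{y,i}
 &=s_h\cK_{y,i+1}
   +hL'\Big(|\alpha_0|+s_h(1+\cK_{y,i+1})\sum_{j=1}^J|\alpha_j|\Big),\\
 \cK_{z,i}&=s_h\cK_{y,i+1}\sum_{j=1}^J|\beta_j|\sqrt{djh}.
\end{aligned}
\end{equation}
Then $\cK_{y,i}\ge\cK_{y,i+1}$ and $1+\cK_{y,i}\le(1+Ch)(1+\cK_{y,i+1})$. It
follows that $\cK_{y,i}\le C$ and $\cK_{z,i}\le C/\sqrt h$.

By the Markov property, $\cU_i=U_i(X_i^\pi)$ and $\cV_i=V_i(X_i^\pi)$, where
\begin{align*}
 U_i(x)&=\alpha_0hf(t_i,x,U_i(x))
  +\E\Big[\varphi_{i+1}(X_{i+1}^{i,x})
  +h\sum_{j=1}^J\alpha_j
    f\big(t_{i+j},X_{i+j}^{i,x},\varphi_{i+j}(X_{i+j}^{i,x})\big)\Big],\\
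 V_i(x)&=\sum_{j=1}^J\beta_j
    \E\big[\varphi_{i+j}(X_{i+j}^{i,x})\Delta W_{i,i+j}^\top\big].
\end{align*}
Every $\varphi_{i+j}$ here is $\cK_{y,i+1}$-Lipschitz. Subtract these formulas
at $x$ and $x'$, apply \eqref{flow} and the Cauchy--Schwarz inequality, and
move the implicit term to the left. The resulting constants are those in
\eqref{caps}. Thus $U_i$ is $\cK_{y,i}$-Lipschitz and $V_i$ is
$\cK_{z,i}$-Lipschitz.

\medskip\noindent Step 2. Approximation errors.
Put $R=N^{(2J+2)/\delta}$. Let $F$ be a component of $U_i/\cK_{y,i}$ or of
$V_i/\cK_{z,i}$, and take $\Phi$ as in \eqref{cube}. Since $F-\Phi$ is
$2$-Lipschitz,
\[
 |F(x)-\Phi(x)|\le C_dR/\kappa+2(|x|-R)_+
 \le C_dR/\kappa+2R^{-\delta/2}|x|^{1+\delta/2},\qquad x\in\R^d .
\]
Both $R/\kappa$ and $R^{-\delta/2}$ are $O(h^{J+1})$. Assumption 3 with
$p=2+\delta$ therefore gives $\|(F-\Phi)(X_i^\pi)\|\le Ch^{J+1}$. Hence
$\varepsilon_i^y+h\varepsilon_i^z\le Ch^{2J+2}$, and the right side of
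\eqref{new-bound} is at most $Ch^{2J}$. \qed

\end{appendices}

\begin{thebibliography}{99}

\bibitem{ALL} A.~Alfonsi, B.~Lapeyre and J.~Lelong, How many inner simulations
to compute conditional expectations with least-square Monte Carlo?,
arXiv:2209.04153.

\bibitem{ALG} C.~Anil, J.~Lucas and R.~Grosse, Sorting out Lipschitz function
approximation, ICML 2019, arXiv:1811.05381.

\bibitem{BT} B.~Bouchard and N.~Touzi, Discrete-time approximation and
Monte-Carlo simulation of backward stochastic differential equations,
\emph{Stochastic Process. Appl.} 111 (2004), 175--206.

\bibitem{C} J.-F.~Chassagneux, Linear multi-step schemes for BSDEs,
arXiv:1306.5548.

\bibitem{F} D.~L.~Fisk, Quasi-martingales, \emph{Trans. Amer. Math. Soc.} 120
(1965), 369--389.

\bibitem{GPW} M.~Germain, H.~Pham and X.~Warin, Approximation error analysis
of some deep backward schemes for nonlinear PDEs, \emph{SIAM J. Sci. Comput.}
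44 (2022), A28--A56.

\bibitem{HJE} J.~Han, A.~Jentzen and W.~E, Solving high-dimensional partial
differential equations using deep learning, \emph{Proc. Natl. Acad. Sci. USA}
115 (2018), 8505--8510.

\bibitem{HJL} Q.~Han, S.~Ji and Y.~Li, A deep backward regression-based scheme
for high-dimensional nonlinear partial differential equations,
arXiv:2603.14721.

\bibitem{HJX} Q.~Han, S.~Ji and Z.~Xv, Deep backward multistep high-order
regression methods for high dimensional nonlinear parabolic partial
differential equations, arXiv:2611.10570.

\bibitem{HPW} C.~Hur\'e, H.~Pham and X.~Warin, Deep backward schemes for
high-dimensional nonlinear PDEs, \emph{Math. Comp.} 89 (2020), 1547--1579.

\bibitem{M} E.~J.~McShane, Extension of range of functions, \emph{Bull. Amer.
Math. Soc.} 40 (1934), 837--842.

\bibitem{PP} E.~Pardoux and S.~Peng, Backward stochastic differential
equations and quasilinear parabolic partial differential equations, in
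\emph{Stochastic Partial Differential Equations and Their Applications},
Springer, 1992, 200--217.

\bibitem{TSB} U.~Tanielian, M.~Sangnier and G.~Biau, Approximating Lipschitz
continuous functions with GroupSort neural networks, AISTATS 2021,
arXiv:2006.05254.

\bibitem{WW} M.~Wang and X.~Wang, Deep-Control BSDE: layerwise
Brownian-weighted regression for high-dimensional semilinear PDEs,
arXiv:2608.27369.

\bibitem{Z} J.~Zhang, A numerical scheme for BSDEs, \emph{Ann. Appl. Probab.}
14 (2004), 459--488.

\bibitem{ZFZ} W.~Zhao, Y.~Fu and T.~Zhou, New kinds of high-order multistep
schemes for coupled forward backward stochastic differential equations,
\emph{SIAM J. Sci. Comput.} 36 (2014), A1731--A1751.

\end{thebibliography}

\end{document}
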